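# Hardness of Approximation for Row-Sparse ah-Symmetric Reflexive Generalized Inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponte, Fampa, Lee and Xu gave algorithms for finding an ah-symmetric reflexive generalized inverse of a rank-$r$ matrix with at most $k$ nonzero rows and small 2,1-norm. We bound how well any polynomial-time algorithm can do. For $k=\lfloor\kappa r\rfloor$ with $\kappa>1$ fixed, every constant approximation factor below $\sqrt{\kappa/(\kappa-1)}$ is NP-hard, while every larger one follows from known results on optimal design. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and for any fixed $\epsilon>0$, the factor $r^{1/4-\epsilon}$ is unattainable for $k=r$, and the factor $\sqrt{k/(k-r+1)}$ is optimal up to an absolute constant for $k\ge r+r^{1/2+\epsilon}$. These lower bounds hold even when some unconstrained 2,1-norm minimizer has only $r$ nonzero rows.

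## 1. Introduction

The Moore–Penrose pseudoinverse $A^\dagger$ of $A\in\mathbb R^{m\times n}$ is the only $H\in\mathbb R^{n\times m}$ with the following four properties [13]:

$$
\text{(P1) } AHA=A,\qquad \text{(P2) } HAH=H,\qquad \text{(P3) } (AH)^\top=AH,\qquad \text{(P4) } (HA)^\top=HA .
$$

A matrix satisfying (P1)–(P3) is an *ah-symmetric reflexive generalized inverse*. It has rank $r:=\operatorname{rank}(A)$, and $Hb$ minimizes $\|A\theta-b\|_2$ for every $b$. If $H$ has few nonzero rows, then the fitted model uses few features. If the 2,1-norm $\|H\|_{2,1}:=\sum_i\|H_{i\cdot}\|_2$ is small, then the fit is insensitive to errors in $b$. With $\|H\|_{2,0}$ denoting the number of nonzero rows, Ponte, Fampa, Lee and Xu [16] therefore study, for $k\ge r$,

$$
z_k(A):=\min\{\|H\|_{2,1}:\ \text{(P1), (P2), (P3)},\ \|H\|_{2,0}\le k\}. \tag{$P_k$}
$$

For $k=r$, the feasible points are the *column-block solutions* of [21]. Dropping the row limit gives a convex problem [15], whose optimal value we denote by $z(A)$. We ask which approximation factors for $(P_k)$ are possible in polynomial time.

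**Notation.** We write $[n]:=\{1,\dots,n\}$. The submatrix of $A$ with rows $S$ and columns $T$ is $A[S,T]$, where a dot stands for all indices. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A *Haar* matrix is a uniformly random element of the indicated orthogonal group.

**Literature.** In [16, Theorem 11], a determinant local search is shown to have factor $r(1+\epsilon)$ for $k=r$. For $k>r$, that paper proposes two nonconvex ADMM algorithms, without guarantees. Fampa and Lee [6] recently extended the local search to all $k$, with factor $\sqrt{k(r+1)/(k-r+1)}$. The lower bounds in [6, 16] concern these particular searches and their certificates.

A better factor, essentially $\sqrt{k/(k-r+1)}$, follows from the work of Nikolov, Singh and Tantipongpipat [11] on A-optimal design (see §2). They also give a matching integrality gap for the design problem [11, Theorem C.3]. That gap comes from the integrality of the design weights. The fractional optimum in their example has only $r$ support points, so it gives no gap for $(P_k)$, where the weights are free.

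Hardness results are available for related selection problems. A-optimal design with $k=r$ is NP-hard to approximate within some constant [11, Theorem 1.7]. Ipsen and Saibaba [9] obtain the factor $\sqrt{1+1/(4k)}$ for the Frobenius norm of the pseudoinverse of $k$ columns, and Bansal and Xu [2] treat designs under partition constraints. We know of no earlier inapproximability result for $(P_k)$.

We prove the following, for every fixed $\epsilon>0$.

| Number of rows | Unattainable factor | Assumption | Attainable factor, up to $1+\epsilon$ |
|---|---|---|---|
| $k=r$ | $r^{1/4-\epsilon}$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | $\sqrt r$ |
| $k\ge r+r^{1/2+\epsilon}$ | $c\sqrt{k/(k-r+1)}$, with $c>0$ absolute | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ | $\sqrt{k/(k-r+1)}$ |
| $k=\lfloor\kappa r\rfloor$, $\kappa>1$ fixed | $\sqrt{\kappa/(\kappa-1)}-\epsilon$ | $\mathrm P\ne\mathrm{NP}$ | $\sqrt{\kappa/(\kappa-1)}$ |

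For example, the approximation threshold with $2r$ rows is exactly $\sqrt2$.

The idea of encoding an exact cover or a label cover by orthonormal columns comes from Çivril and Magdon-Ismail [3, 4]. We insert generic orthogonal matrices into such encodings. A combinatorial solution still yields an orthonormal basis. In its absence, every selection of columns, however it is weighted, obeys lower bounds like those for a random matrix.

**Organization.** In §2, we record the known upper bound. In §3, we prove the first two lines of the table. In §4, we prove the third, and we transfer the lower bounds to the (vector) 1-norm under $\mathrm{NP}\not\subseteq\mathrm{BPP}$. In §5, we state what remains open.

## 2. Relating row sparsity to weighted designs

Write $A=U_1\bar A$, where $U_1$ has $r$ orthonormal columns. The matrices satisfying (P1)–(P3) are the products $\bar HU_1^\top$ with $\bar A\bar H=I_r$, and such a product has the same row norms as $\bar H$ (see [15] and [6, Lemma 1]). So we may assume that $A$ has full row rank and that the constraint is $AH=I_r$.

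We call $A\in\mathbb Q^{r\times n}$ *normalized* if it has full row rank and unit columns. In that case, every right inverse $H$ satisfies

$$
r=\operatorname{tr}(AH)=\sum_iH_{i\cdot}A_{\cdot i}\le\|H\|_{2,1}. \tag{1}
$$

We call a normalized matrix *perfect* if some $r$ of its columns are orthonormal. The column-block solution on those columns attains (1). Hence a perfect matrix has $z_k(A)=z(A)=r$ for all $k\ge r$.

For $w\ge0$, let $M(w):=A\operatorname{Diag}(w)A^\top$. The next lemma is a form of Elfving's theorem [5, 18].

**Lemma 1.** *Let $A$ have full row rank.*

1. *If $AH=I$, then some $w\ge0$, supported on the nonzero rows of $H$, has $\|w\|_1\operatorname{tr}M(w)^{-1}\le\|H\|_{2,1}^2$.*
2. *If $M(w)$ is nonsingular, then $H:=\operatorname{Diag}(w)A^\top M(w)^{-1}$ satisfies $AH=I$ and $\|H\|_{2,1}^2\le\|w\|_1\operatorname{tr}M(w)^{-1}$.*

*Proof.* For the first part, discard the zero rows of $H$ and the corresponding columns of $A$, and set $w_i:=\|H_{i\cdot}\|_2$. Then $\operatorname{Diag}(w)^{-1/2}H$ is a right inverse of $A\operatorname{Diag}(w)^{1/2}$ with squared Frobenius norm $\|H\|_{2,1}=\|w\|_1$. The least squared Frobenius norm of such a right inverse is $\operatorname{tr}M(w)^{-1}$.

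For the second part, apply Cauchy–Schwarz to $\sum_iw_i\|M(w)^{-1}A_{\cdot i}\|_2$. ∎

**Proposition 2** (consequence of [11]). *For fixed $\epsilon>0$, a feasible $H$ for $(P_k)$ with $\|H\|_{2,1}^2\le\big(\frac{k}{k-r+1}+\epsilon\big)z(A)^2$ can be found in polynomial time.*

*Proof.* The rounding algorithm of [11, Theorem 1.5 and Appendix B] finds an integer vector $w\ge0$ with $\|w\|_1=k$ and

$$
\operatorname{tr}M(w)^{-1}\le\Big(\tfrac{k}{k-r+1}+\epsilon\Big)\min\{\operatorname{tr}M(x)^{-1}:x\ge0,\ \|x\|_1=k\}.
$$

By the first part of Lemma 1 and scaling, the minimum is at most $z(A)^2/k$. Now apply the second part to $w$, which has at most $k$ nonzero entries. ∎

## 3. Forcing a polynomial loss with random blocks

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every $\epsilon>0$, a randomized polynomial-time algorithm maps each SAT formula to a normalized matrix $A\in\mathbb Q^{r\times n}$ such that:*

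1. *if the formula is satisfiable, then $A$ is perfect;*
2. *otherwise, with probability at least $0.9$,*

$$
z_k(A)\ \ge\ c_0\,r\sqrt{\frac{k}{k-r+r^{1/2+\epsilon}}}\qquad\text{for all }k\ge r .
$$

We reduce from a gap version of three-dimensional matching.

**Theorem 4** (Petrank [14]). *There are constants $\eta\in(0,1)$ and $\Delta$ for which the following is NP-hard. We are given a family of triples $B_j\subseteq[N]$, with every element in at least one and at most $\Delta$ triples. We must distinguish the positive case, in which some triples partition $[N]$, from the negative case, in which pairwise-disjoint triples cover at most $(1-\eta)N$ elements.*

**Construction.** Set $\delta:=\eta/(14+3\Delta)$. Take a polynomially bounded integer $p\ge\max\{N^{1/\epsilon},64/\delta^2\}$, and let $r:=Np$. Assign $p$ coordinates of $\mathbb R^r$ to each element of $[N]$. Let $\Pi_j$ be the projector onto the $3p$ coordinates assigned to $B_j$, so that $\sum_j\Pi_j\preceq\Delta I$.

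*Block* $j$ of $A$ is a Haar orthonormal basis of the range of $\Pi_j$, chosen independently for each $j$. Then $A$ has full row rank and $n\le\Delta r$ unit columns. In the positive case, the blocks of a partition form an orthonormal basis. We make $A$ rational at the end of the proof.

Given $S\subseteq[n]$, we say that a block is *split* if it has between $\delta p$ and $(3-\delta)p$ columns in $S$. We need two lemmas.

**Lemma 5.** *In the negative case, if $|S|\le(1+\delta)r$ and $A[\cdot,S]$ has rank $r$, then at least $\delta N$ blocks are split.*

*Proof.* Suppose not. Let $\mathcal F$ consist of the blocks with more than $(3-\delta)p$ columns in $S$, and let $u$ be the number of elements covered by their triples. From $(3-\delta)|\mathcal F|\le(1+\delta)N$, we get $3|\mathcal F|\le(1+2\delta)N$.

There are at most $\Delta N$ blocks, so those outside $\mathcal F$ contribute at most $(3+\Delta)\delta r$ columns to $S$. Only these columns can be nonzero on the $(N-u)p$ uncovered coordinates. The rank condition therefore gives $u\ge(1-(3+\Delta)\delta)N$.

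Order $\mathcal F$, and keep each triple that is disjoint from all of its predecessors. Every other triple adds at most two elements to the union, so at least $u-2|\mathcal F|$ triples are kept. They are pairwise disjoint, and they cover at least

$$
3u-6|\mathcal F|\ge(1-(13+3\Delta)\delta)N>(1-\eta)N
$$

elements. This contradicts the negative case. ∎

**Lemma 6.** *With probability at least $1-(3/e^2)^n$, the following holds for all $J\subseteq S\subseteq[n]$. Suppose that every block meeting $J$ is split and has exactly $q$ columns in $J$. Let $P$ project onto the orthogonal complement of the span of the columns indexed by $S\setminus J$. Then*

$$
\|PA[\cdot,J]\|_F^2\le\frac{6\Delta}{\delta p}\,\big(q\operatorname{tr}P+4r\big).
$$

*Proof.* Fix $S$ and $J$, and condition on the columns in $S\setminus J$. This fixes $P$. In a block $j$ meeting $J$, the columns in $J$ form a uniformly random orthonormal $q$-frame $Q$ in a subspace of the range of $\Pi_j$. This subspace has dimension $d\ge\max\{\delta p,q\}$. The frames of different blocks are independent.

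Let $G$ have $q$ independent standard Gaussian columns in this subspace. By polar decomposition, we may write $G=QW^{1/2}$, with $W=G^\top G$ independent of $Q$. By symmetry, $\mathbb EW^{1/2}=\gamma I$ for a scalar $\gamma$, so $\mathbb E[G\mid Q]=\gamma Q$. We have $\mathbb E\operatorname{tr}W=qd$ and $\mathbb E\operatorname{tr}W^2=qd(q+d+1)\le3qd^2$. Hölder's inequality gives $qd\le(q\gamma)^{2/3}(3qd^2)^{1/3}$, that is, $\gamma^2\ge d/3$.

Let $\pi_i\in[0,1]$ be the eigenvalues of the compression of $P$ to the subspace. By Jensen's inequality,

$$
\mathbb E\exp\Big(\tfrac{\delta p}{12}\|PQ\|_F^2\Big)\le\mathbb E\exp\Big(\tfrac14\|PG\|_F^2\Big)=\prod_i(1-\pi_i/2)^{-q/2}\le\exp\Big(\tfrac q2\operatorname{tr}(P\Pi_j)\Big).
$$

Multiply over the blocks and apply Markov's inequality. Except with probability $e^{-2n}$,

$$
\tfrac{\delta p}{12}\|PA[\cdot,J]\|_F^2\le\tfrac{q\Delta}2\operatorname{tr}P+2n .
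$$

The lemma follows, because $n\le\Delta r$ and there are $3^n$ pairs $J\subseteq S$. ∎

*Proof of Theorem 3.* Consider the negative case, and assume the event of Lemma 6. Put $s:=k-r$. If $s>\delta^2r/16$, then $k/s$ is bounded by a constant, and (1) gives the claim for small $c_0$. So let $s\le\delta^2r/16$.

Let $H$ be a right inverse whose set $S$ of nonzero rows has $|S|\le k$, and put $z:=\|H\|_{2,1}$. Define

$$
t:=\lceil\delta N/2\rceil,\qquad q:=\lceil 2s/t+\sqrt p\,\rceil\le\frac{4s}{\delta N}+2\sqrt p\le\frac{\delta p}2 .
$$

By Lemma 5, there are at least $\delta N$ split blocks. Choose the $t$ of them that contribute least to $z$. Each contributes at most $2z/(\delta N)$. In each chosen block, take the $q$ shortest nonzero rows of $H$, and let $J$ index all of these rows. Every chosen block has at least $\delta p/2$ other nonzero rows, so

$$
\|H_{i\cdot}\|_2\le\frac{4z}{\delta^2r}\qquad(i\in J).
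$$

Let $P$ be as in Lemma 6. Because $|J|=tq\ge2s$ and $A[\cdot,S]$ has rank $r$, we have $tq/2\le\operatorname{tr}P\le tq$. Also, $q^2\ge p$ implies $r\le2tq^2/\delta$. Hence $q\operatorname{tr}P+4r\le9tq^2/\delta$.

Now $P=PAH=PA[\cdot,J]\,H[J,\cdot]$. Taking traces and applying Cauchy–Schwarz,

$$
\frac{t^2q^2}4\le\|PA[\cdot,J]\|_F^2\,\|H[J,\cdot]\|_F^2\le\frac{54\Delta\,tq^2}{\delta^2p}\cdot tq\cdot\frac{16z^2}{\delta^4r^2}.
$$

It follows that

$$
\frac{z^2}{r^2}\ge\frac{\delta^6}{3456\Delta}\cdot\frac pq\ge\frac{\delta^7}{13824\Delta}\cdot\frac r{s+\sqrt{Nr}} .
$$

Since $N\le r^\epsilon$ and $k\le2r$, this is the required bound.

It remains to make $A$ rational. A Haar matrix can be generated as a product of a diagonal sign matrix and Householder reflections computed from independent Gaussian vectors [19]. With probability at least $0.99$, all of the Gaussian entries have absolute values in $[r^{-C},r^C]$, for an absolute constant $C$. On this event, we can compute the normals of the reflections to any fixed inverse-polynomial accuracy with $O(\log r)$ bits per entry.

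A reflection with a rational normal is rational and exactly orthogonal. (We omit a reflection whose normal rounds to zero.) So we obtain, in polynomial time, a normalized matrix $\tilde A$ that is always perfect in the positive case. On the event above, it satisfies $\|\tilde A-A\|\le r^{-3}$.

Suppose that $\tilde AH=I$. If $\|H\|_{2,1}>r^2$, then the bound holds already. Otherwise, $\|AH-I\|\le1/2$, and $H(AH)^{-1}$ is a right inverse of $A$ with the same nonzero rows and at most twice the 2,1-norm. Thus the bound holds for $\tilde A$ after halving $c_0$. ∎

**Corollary 7.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\epsilon>0$. No polynomial-time algorithm, even a randomized one, achieves either of the following on all perfect matrices:*

1. *at most $r+\sqrt r$ nonzero rows, and 2,1-norm at most $r^{1/4-\epsilon}z(A)$;*
2. *at most $k$ nonzero rows, and 2,1-norm at most $\frac{c_0}2\sqrt{k/(k-r+1)}\,z(A)$, where $k=k(r)\ge r+r^{1/2+\epsilon}$ is polynomial-time computable.*

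*Proof.* For large $r$, which we ensure by enlarging $p$, these targets lie below the bound in Theorem 3 when $z(A)$ is replaced by $r$. Running the algorithm and checking its output would therefore decide SAT with bounded error. ∎

**Remark 8.** The scale $\sqrt r$ arises because the tail exponent in Lemma 6 is quadratic in $q$, while the number of supports is exponential in $r$. Quadratic exponents of this kind are familiar from Szarek's estimates for the small singular values of Gaussian matrices [20].

## 4. Locating the threshold for a linear number of rows

We now find the exact constant when $k$ is a fixed multiple of $r$. The reduction is deterministic.

**Theorem 9.** *Fix a rational $\kappa>1$ and a number $\alpha$ with $1\le\alpha<\sqrt{\kappa/(\kappa-1)}$. For normalized $A\in\mathbb Q^{r\times n}$, it is NP-hard to distinguish the case in which $A$ is perfect from the case in which $z_{\lfloor\kappa r\rfloor}(A)>\alpha r$.*

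**Remark 10.** For $k=\lfloor\kappa r\rfloor$, we have $k/(k-r+1)\le\kappa/(\kappa-1)$. By Proposition 2, the constant in Theorem 9 is therefore best possible unless $\mathrm P=\mathrm{NP}$. Letting $\kappa\downarrow1$ also shows that every constant factor is NP-hard for column-block solutions.

For $\lambda>0$ and a matrix $U$ with $r$ rows, define

$$
f(U):=\tfrac1r\operatorname{tr}(UU^\top+\lambda I)^{-1}.
$$

We use two perturbation bounds:

$$
|f(U)-f(U')|\le\frac{\|U-U'\|_F}{\lambda^{3/2}\sqrt r},\qquad|f(U)-f(U')|\le\frac{2\operatorname{rank}(U-U')}{\lambda r}. \tag{2}
$$

Indeed, $R:=(UU^\top+\lambda I)^{-1}$ satisfies $\|R\|\le1/\lambda$ and $\|RU\|\le1/(2\sqrt\lambda)$, and $\nabla f=-\frac2rR^2U$. This gives the first bound. For the second, the difference of the two inverses has norm at most $1/\lambda$ and rank at most $2\operatorname{rank}(U-U')$.

### 4.1. An inequality for Gaussian matrices

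For a large $r\times\kappa r$ matrix with independent $\mathcal N(0,1/(\kappa r))$ entries, the Marchenko–Pastur law gives $f\to\kappa/(\kappa-1)$ as $\lambda\to0$. The next lemma shows that uneven covariances cannot lower this value. Its proof begins with the standard integration-by-parts method (see [12]).

**Lemma 11.** *Let $r=Np$ and $k\le\kappa r$, where $\kappa>1$. Let $G\in\mathbb R^{r\times k}$ have independent rows, arranged in $N$ groups of $p$, with the rows of group $v$ distributed as $\mathcal N(0,K_v/p)$. Put $K:=\sum_vK_v$, and suppose that*

$$
K\preceq bI,\qquad\operatorname{tr}K_v\le bp\ \text{ for all }v,\qquad\operatorname{tr}K\le\nu r .
$$

*Then $\mu:=\mathbb Ef(G)$ satisfies*

$$
\nu\mu\ge\frac{\kappa(1-\rho)}{\kappa-1+\rho},\qquad\text{where }\rho:=\lambda\mu+C/p
$$

*and $C$ depends only on $b$ and $\lambda$.*

*Proof.* All implied constants depend only on $b$ and $\lambda$. Put

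$$
R:=(GG^\top+\lambda I)^{-1},\qquad\Psi:=RG,\qquad\Gamma:=I-G^\top RG .
$$

Then $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma=k-r+\lambda\operatorname{tr}R$.

Let $m_v$ be the average of $R_{aa}$ over the rows $a$ of group $v$, and let $\mu_v:=\mathbb Em_v$. The $\mu_v$ have average $\mu$. From $R_{aa}\ge1/(\lambda+\|G_{a\cdot}\|_2^2)$ and Jensen's inequality, we get $1/(\lambda+b)\le\mu_v\le1/\lambda$. As in (2), $m_v$ is $\lambda^{-3/2}p^{-1/2}$-Lipschitz in $G$. The covariance matrix of the entries of $G$ has norm at most $b/p$. So the Gaussian Poincaré inequality gives $\operatorname{Var}m_v\le b\lambda^{-3}p^{-2}$.

We have $\partial\Psi_{aj}/\partial G_{al}=R_{aa}\Gamma_{lj}-\Psi_{al}\Psi_{aj}$. Let $G_v$ and $\Psi_v$ consist of the rows in group $v$, and put $\bar\Gamma:=\mathbb E\Gamma$. Gaussian integration by parts yields

$$
\mathbb E[G_v^\top\Psi_v]=K_v\,\mathbb E\big[m_v\Gamma-\tfrac1p\Psi_v^\top\Psi_v\big]=\mu_vK_v\bar\Gamma+K_v\Xi_v, \tag{3}
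$$

where $\|\Xi_v\|=O(1/p)$ by the variance bound. In particular, $\|K_v\Xi_v\|_*=O(1)$.

Define $X:=\sum_v\mu_vK_v$ and $\Gamma_0:=(I+X)^{-1}$. Summing (3) over $v$ gives $I-\bar\Gamma=X\bar\Gamma+\sum_vK_v\Xi_v$, and so

$$
\|\bar\Gamma-\Gamma_0\|_*=O(N).
$$

Every signed sum of the $K_v$ has norm at most $b$. Hence $\sum_v|\operatorname{tr}(K_v(\bar\Gamma-\Gamma_0))|=O(N)$ as well. The left side of (3) has trace $p(1-\lambda\mu_v)$. Therefore

$$
\beta_v:=\tfrac1p\operatorname{tr}(K_v\Gamma_0)=\frac1{\mu_v}-\lambda+\xi_v,\qquad\text{with }\ \frac1N\sum_v|\xi_v|=O(1/p).
$$

The functions $1/x$ and $x^{-1/2}-\lambda x^{1/2}$ are convex. So, for a suitable $C$,

$$
\frac1N\sum_v\beta_v\ge\frac{1-\rho}\mu,\qquad\frac1N\sum_v\sqrt{\mu_v}\,\beta_v\ge\frac{1-\rho}{\sqrt\mu},\qquad\frac{\operatorname{tr}\Gamma_0}r\le\kappa-1+\rho. \tag{4}
$$

We may assume $\rho<1$, as the claim is trivial otherwise. Work in an orthonormal eigenbasis of $X$, whose eigenvalues are $x_i=\sum_v\mu_v(K_v)_{ii}$. Two applications of Cauchy–Schwarz give

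$$
p\sum_v\sqrt{\mu_v}\,\beta_v=\sum_i\frac{\sum_v\sqrt{\mu_v}(K_v)_{ii}}{1+x_i}\le\sum_i\frac{\sqrt{x_iK_{ii}}}{1+x_i}\le\Big(\operatorname{tr}\Gamma_0\cdot\sum_i\frac{x_iK_{ii}}{1+x_i}\Big)^{1/2}.
$$

Finally, $\operatorname{tr}K=p\sum_v\beta_v+\sum_ix_iK_{ii}/(1+x_i)$. Together with (4), this gives

$$
\nu\ge\frac{1-\rho}\mu+\frac{(1-\rho)^2}{\mu(\kappa-1+\rho)}=\frac{\kappa(1-\rho)}{\mu(\kappa-1+\rho)}.\qquad∎
$$

### 4.2. Encoding a constraint system

We start from label cover, in its regular form.

**Theorem 12** ([1, 17]; see [7] for regularity). *For every $\theta_0>0$, there are constants $L,d_1,d_2$ for which the following is NP-hard. We are given a bipartite graph with parts $\mathcal X$ and $\mathcal Y$, whose vertices have degrees $d_1$ and $d_2$ respectively, and a map $\pi_e:[L]\to[L]$ for each edge $e$. A labeling $\phi$ satisfies $e=xy$ if $\pi_e(\phi(y))=\phi(x)$. We must distinguish the case in which some labeling satisfies all edges from the case in which none satisfies more than a $\theta_0$ fraction.*

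A *system* has $N$ variables with labels in $[L]$. Each constraint $c$ has $D$ distinct variables $v_1(c),\dots,v_D(c)$ and a set $\Sigma_c\subseteq[L]^D$ of allowed tuples. Each variable occurs in exactly $h$ constraints.

Given lists $\mathcal L_v\subseteq[L]$, we call $c$ *bad* if some $\sigma\in\Sigma_c$ has $\sigma_t\in\mathcal L_{v_t(c)}$ for two different positions $t$. The next lemma is a standard list-decoding step, as in [7].

**Lemma 13.** *For all $D\ge2$ and $\theta>0$, there are constants $L$ and $h$ for which it is NP-hard to distinguish between:*

1. *positive systems, in which some labeling satisfies every constraint;*
2. *negative systems, in which, for every $\Lambda$ and all lists of size at most $\Lambda$, at most a $\Lambda^2\theta$ fraction of the constraints is bad.*

*Proof.* Apply Theorem 12 with $\theta_0:=\theta/D^2$. The variables are the pairs $(y,t)\in\mathcal Y\times[D]$. For each $x\in\mathcal X$ and each sequence of $D$ edges $e_t=xy_t$, with repetition allowed, create a constraint on the variables $(y_t,t)$. It allows $\sigma$ when all of the $\pi_{e_t}(\sigma_t)$ are equal. Then $h=d_2d_1^{D-1}$, and a satisfiable instance gives a positive system.

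For the other case, fix lists and positions $t\ne t'$. Give each $y$ a random label from $\mathcal L_{(y,t)}$. Give each $x$ the label $\pi_{e'}(\tau)$, for a random edge $e'=xy'$ and a random $\tau\in\mathcal L_{(y',t')}$. Use an arbitrary label when a list is empty. If a fraction $\beta$ of the constraints is bad through positions $t$ and $t'$, then the expected fraction of satisfied edges is at least $\beta/\Lambda^2$. So $\beta\le\Lambda^2\theta_0$. Now sum over the pairs of positions. ∎

**Parameters.** Let $\lambda\le1/2$ be the reciprocal of an integer, and set

$$
\delta:=\lambda^4,\qquad\mu^*:=\alpha^2+12\sqrt\lambda,\qquad\rho^*:=\lambda(\mu^*+1).
$$

Because $\alpha^2<\kappa/(\kappa-1)$, we can fix $\lambda$ so small that $\kappa\delta\le1$ and

$$
(1+\kappa\delta)\mu^*<\frac{\kappa(1-\rho^*)}{\kappa-1+\rho^*}. \tag{5}
$$

Let $D\ge1/\delta$ be a power of $4$. Let $F$ be a $D\times D$ Hadamard matrix divided by $\sqrt D$, so that $F$ is rational and orthogonal. Put $\Lambda:=\lceil D\kappa/\delta^2\rceil$ and $\theta:=\delta/\Lambda^3$. Take $L$ and $h$ from Lemma 13, and put $b:=DL^D/\delta$. Lastly, $p\ge1/\delta$ is a sufficiently large multiple of $h$. None of these parameters depends on $N$.

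**Construction.** Let $r:=Np$, and assign a group of $p$ coordinates to each variable. A *slot* is a pair $(c,i)$, where $c$ is a constraint and $i\in[p/h]$. There are $r/D$ slots. Exactly $p$ of them have a constraint containing a given variable $v$. Number these constraint by constraint, in increasing order of $i$, and let $\mathbf e_{v,c,i}\in\mathbb R^p$ be the corresponding standard unit vectors.

Suppose that we have a matrix $O_{v,\tau}\in SO(p)$ for each variable $v$ and label $\tau$. The matrix $A$ has one column for each $j=(c,i,\sigma,a)$, where $(c,i)$ is a slot, $\sigma\in\Sigma_c$ and $a\in[D]$. For $t=1,\dots,D$, this column equals

$$
F_{at}\,O_{v,\sigma_t}\,\mathbf e_{v,c,i}\qquad\text{in the group of }v=v_t(c),
$$

and it is zero elsewhere. Every column has unit length.

Suppose that a labeling $\phi$ satisfies the system. The vectors $O_{v,\phi(v)}\mathbf e_{v,c,i}$, placed in their groups, form an orthonormal basis of $\mathbb R^r$ with $D$ vectors per slot. The columns of $A$ whose $\sigma$ agrees with $\phi$ arise by applying $F$ within each slot. So they too form an orthonormal basis.

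Let $\mathcal W:=\{0,\delta,2\delta,\dots,1/\delta\}^n$, and put $U(w):=A\operatorname{Diag}(w)^{1/2}$. The rows of $U(w)$ in group $v$ have the form

$$
U_v=\sum_\tau O_{v,\tau}Z_{v,\tau},
$$

where the matrices $Z_{v,\tau}\in\mathbb R^{p\times n}$ depend only on the system and on $w$. Define $K_v:=\sum_\tau Z_{v,\tau}^\top Z_{v,\tau}$. The matrix $K:=\sum_vK_v$ has diagonal $w$. It is block diagonal, with one block of order at most $DL^D$ per slot. Hence, for $w\in\mathcal W$,

$$
K\preceq bI,\qquad\operatorname{tr}K_v\le bp,\qquad\operatorname{tr}K=\|w\|_1,\qquad\|U(w)\|^2\le Lb. \tag{6}
$$

Let $\bar f(w)$ be the mean of $f(U(w))$ when the $O_{v,\tau}$ are independent Haar matrices in $SO(p)$. Let $G(w)$ be obtained from $U(w)$ by replacing the $O_{v,\tau}$ with independent matrices $G_{v,\tau}$ having independent $\mathcal N(0,1/p)$ entries. Its rows are independent, and those in group $v$ are distributed as $\mathcal N(0,K_v/p)$.

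**Lemma 14.** *For a negative system, if $w\in\mathcal W$ has at most $\kappa r$ nonzero entries and $\|w\|_1\le2r$, then*

$$
|\bar f(w)-\mathbb Ef(G(w))|\le4\delta/\lambda+\sqrt{8\delta}\,\lambda^{-3/2}.
$$

*Proof.* Let $T_{v,\tau}$ index the nonzero rows of $Z_{v,\tau}$, that is, the columns of $O_{v,\tau}$ that are used. Then $\sum_{v,\tau}|T_{v,\tau}|\le D\kappa r$.

Call $\tau$ *popular* at $v$ if $|T_{v,\tau}|>\delta p$, and call $v$ *crowded* if it has more than $\Lambda$ popular labels. There are at most $D\kappa N/\delta$ popular pairs, so at most $\delta N$ variables are crowded. Let $\mathcal L_v$ be empty if $v$ is crowded, and let it consist of the popular labels otherwise. At most a $\Lambda^2\theta$ fraction of the constraints is bad for these lists.

We couple $O_{v,\tau}$ with $G_{v,\tau}$, independently for different pairs $(v,\tau)$. For a popular pair, take them to be independent. Each column of their difference then has mean squared length $2$. For an unpopular pair, $T:=T_{v,\tau}$ has fewer than $p$ elements. By polar decomposition, we may take $G_{v,\tau}[\cdot,T]=O_{v,\tau}[\cdot,T]W^{1/2}$, where $W$ is the Gram matrix of $G_{v,\tau}[\cdot,T]$. Each used column of the difference then has mean squared length

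$$
\mathbb E\|(I-W^{1/2})\mathbf e_1\|_2^2\le\mathbb E\|(I-W)\mathbf e_1\|_2^2=\frac{|T|+1}p\le2\delta .
$$

Column $j=(c,i,\sigma,a)$ of $U(w)-G(w)$ consists of $D$ pieces in distinct groups, namely

$$
\sqrt{w_j}\,F_{at}\,(O_{v,\sigma_t}-G_{v,\sigma_t})\,\mathbf e_{v,c,i},\qquad v=v_t(c).
$$

Write $U(w)-G(w)=E_1+E_2$, where a piece goes to $E_1$ if $v$ is crowded, or if $c$ is bad and $\sigma_t\in\mathcal L_v$. All other pieces go to $E_2$.

The crowded groups have total dimension at most $\delta r$. Every other piece of $E_1$ is determined, up to a scalar, by a slot of a bad constraint, a position and a listed label. The number of such choices is at most $\Lambda^2\theta(r/D)\cdot D\Lambda=\delta r$. So $\operatorname{rank}E_1\le2\delta r$.

In each column of $E_2$, at most one piece has a popular label. Thus

$$
\mathbb E\|E_2\|_F^2\le\sum_jw_j(2/D+2\delta)\le8\delta r .
$$

The two bounds in (2) now give the claim. ∎

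### 4.3. Removing the randomness

**Lemma 15.** *If the constant $p$ is large enough, then rational matrices $O_{v,\tau}\in SO(p)$ can be assigned in polynomial time so that $|f(U(w))-\bar f(w)|\le3\delta$ for all $w\in\mathcal W$.*

*Proof.* In this proof, implied constants depend on neither $p$ nor $N$. Choose a polynomial $g$, of degree $\ell$ say, that is within $\delta$ of $1/(x+\lambda)$ on $[0,Lb]$. Write $U=U(w)$, and let $g_v$ be the average diagonal entry of $g(UU^\top)$ in group $v$. By (6), $f(U)$ is within $\delta$ of $\frac1N\sum_vg_v$.

Join two variables when they share a constraint. This graph has degree at most $hD$, and $U_vU_{v'}^\top=0$ for distinct nonadjacent $v,v'$. So $g_v$ depends only on the groups in the ball of radius $\ell$ about $v$. Greedily color the variables with $\chi=O(1)$ colors, so that variables within distance $2\ell$ get different colors. We set $O_{v,\tau}:=\hat O_{\operatorname{color}(v),\tau}$, for one fixed family $\hat O$ of $\chi L$ matrices that we now choose.

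As a function of $\hat O$, $g_v$ is determined by the colored ball, the constraints meeting it, their order at each variable, and $O(p)$ entries of $w$. So, over all systems, all $v$ and all $w\in\mathcal W$, only $e^{O(p)}$ different functions occur. Each is $O(p^{-1/2})$-Lipschitz in the Frobenius metric. Indeed, the rows of $U$ in the ball form a matrix of bounded spectral norm that is $O(1)$-Lipschitz in $\hat O$, and the average diagonal entry of a $p\times p$ matrix is $p^{-1/2}$-Lipschitz.

A $\beta$-Lipschitz function of independent Haar matrices in $SO(p)$ deviates from its mean by more than $u$ with probability at most $2\exp(-(p-2)u^2/(24\beta^2))$ [10, Theorem 5.17]. For our functions and $u=\delta/2$, this is $e^{-\Omega(p^2)}$. So, for large $p$, some $\hat O$ puts all of them within $\delta/2$ of their means. Rational matrices are dense in $SO(p)$, by the Cayley transform. Hence some rational $\hat O$ puts all of them within $\delta$ of their means. This family has constant size and does not depend on the system, so it can be built into the reduction.

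The colors in each ball are distinct. Therefore the mean of $g_v$ is the same as when all of the $O_{v,\tau}$ are independent. Averaging over $v$ and using the polynomial approximation twice completes the proof. ∎

We can now assemble the reduction.

*Proof of Theorem 9.* Fix $p$ so large that Lemma 15 applies and $C/p\le\lambda$ in Lemma 11. Given a system from Lemma 13, construct $A$ with the matrices of Lemma 15. A positive system gives a perfect matrix. If $A$ does not have full row rank, then we know that the system is negative. So assume that $A$ is normalized.

Suppose that the system is negative and yet $z_{\lfloor\kappa r\rfloor}(A)\le\alpha r$. By Lemma 1 and scaling, there is a $w^0\ge0$ with at most $\kappa r$ nonzero entries, $\|w^0\|_1=r$, and $f(U(w^0))\le\alpha^2$.

Set to zero the entries of $w^0$ that exceed $1/\delta$. There are at most $\delta r$ of them. Round the other entries up to multiples of $\delta$, which cannot increase $f$. By (2), the resulting $w\in\mathcal W$ satisfies

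$$
\|w\|_1\le(1+\kappa\delta)r\le2r,\qquad f(U(w))\le\alpha^2+2\delta/\lambda .
$$

Lemmas 14 and 15, with $\delta=\lambda^4$, give

$$
\mu:=\mathbb Ef(G(w))\le\alpha^2+3\delta+6\delta/\lambda+\sqrt{8\delta}\,\lambda^{-3/2}\le\mu^* .
$$

Delete the columns of $G(w)$ that have weight zero. By (6), Lemma 11 applies with $\nu=1+\kappa\delta$, and $\rho\le\rho^*$. The bound in that lemma is decreasing in $\rho$, so

$$
(1+\kappa\delta)\mu^*\ge\frac{\kappa(1-\rho^*)}{\kappa-1+\rho^*}.
$$

This contradicts (5). ∎

**Remark 16.** Appending zero rows and repeated columns to $A$ changes neither $r$ nor $z_k(A)$. So all of the lower bounds hold in the regime $m>n\gg r$ that motivates [16].

**Corollary 17.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\epsilon>0$ and a rational $\kappa>1$. If the objective of $(P_k)$ is replaced by $\|H\|_1:=\sum_{ij}|H_{ij}|$, then no polynomial-time algorithm achieves the factor $r^{1/4-\epsilon}$ for $k=r$, or the factor $\sqrt{\kappa/(\kappa-1)}-\epsilon$ for $k=\lfloor\kappa r\rfloor$.*

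*Proof.* Fix a small $\epsilon'>0$. For $m$ a sufficiently large multiple of $r$, a suitably scaled and rounded Gaussian matrix $\Phi\in\mathbb Q^{m\times r}$ satisfies

$$
(1-\epsilon')\|x\|_2\le\|\Phi x\|_1\le(1+\epsilon')\|x\|_2\qquad\text{for all }x,
$$

with probability at least $0.99$ [8]. For a normalized $A$, put $B:=(\Phi^\dagger)^\top$ and $A':=BA$. Note that $B^\dagger=\Phi^\top$.

If $H'$ satisfies (P1)–(P3) for $A'$, then $AH'B=I$ and $H'=H'BB^\dagger$. So $H'=H\Phi^\top$ with $AH=I$. Conversely, every such product satisfies (P1)–(P3). It has the same nonzero rows as $H$, and its 1-norm lies within a factor $1\pm\epsilon'$ of $\|H\|_{2,1}$. The gaps in Theorems 3 and 9 therefore carry over, up to the factor $(1+\epsilon')/(1-\epsilon')$. ∎

## 5. Conclusions

For $k=\lfloor\kappa r\rfloor$ with $\kappa>1$ fixed, the approximation threshold of $(P_k)$ is $\sqrt{\kappa/(\kappa-1)}$, unless $\mathrm P=\mathrm{NP}$. For $k\ge r+r^{1/2+\epsilon}$, the best factor has order $\sqrt{k/(k-r+1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These worst-case limits apply to every polynomial-time refinement of the local searches and ADMM algorithms of [6, 16]. They hold even on perfect matrices, where row sparsity costs nothing in norm and the only difficulty is finding the right rows.

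We have not determined the exponent when $k-r$ is much smaller than $\sqrt r$. For column-block solutions, our results place it between $1/4$ and $1/2$. We also do not know whether Theorem 3 can be made deterministic, because the argument of Lemma 15 relies on blocks of constant size.
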